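# Regret Bounds for Multi-Dimensional CDF Rewards with One-Bit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly chooses $x\in[0,1]^d$, observes only whether a hidden point satisfies $v\le x$, and in that case earns $g(x)$ for a known Lipschitz function $g$. For $d=1$ the optimal regret is $\tilde\Theta(T^{2/3})$. It was open whether this rate survives in higher dimension, as the one-dimensional sample complexity does. We show that it does not: already in the plane, every algorithm can be forced to have regret $\Omega(T^{13/19})$. As $d$ grows the optimal exponent approaches $3/4$ at least exponentially fast, so $3/4$ is the best exponent valid in all dimensions. We also improve the best known upper bound for every $d\ge2$, from $T^{7/10}$ to $T^{23/33}$ in the plane and to an exponent strictly below $3/4$ for each $d\ge3$. The lower bounds hold for i.i.d. points, and the upper bounds hold for arbitrary sequences.

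## 1 Introduction

A posted price is both an offer and an experiment. When several parties must all accept for a trade to happen, the experiment returns a single bit, whose mean is one value of a multi-dimensional cumulative distribution function (CDF). Does it cost more to learn from this bit when there are several parties than when there is one? Two lines of work have suggested that it might not:

1. **Sample Complexity:** In one dimension, about $\varepsilon^{-3}$ threshold queries are necessary and sufficient to estimate a CDF on a grid to error $\varepsilon$ [OGKG23]. Castiglioni, Lunghi and Marchesi [CLM26a] showed that the same number suffices in every fixed dimension, up to logarithms. This gives regret $\tilde O(T^{3/4})$ for i.i.d. points and any known Lipschitz objective. They pointed out the gap to the one-dimensional rate $T^{2/3}$ of Kleinberg and Leighton [KL03].

2. **Regret in the Plane:** The same authors reduced the regret to $\tilde O(T^{7/10})$ for $d=2$, and read this as evidence that the dependence on dimension might be avoidable for regret too [CLM26b]. For the special case of profit in bilateral trade, the rate $\tilde O(T^{2/3})$ has since been attained [BDFL26]; see also [CLM26c]. For general Lipschitz objectives, the best lower bound we know of in any dimension is the one inherited from $d=1$.

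We answer the question: *the one-dimensional regret rate is unattainable in every dimension $d\ge2$*. We further show that the exponent $3/4$ is not optimal in any fixed dimension, but that no smaller exponent works for all dimensions. Table 1 lists the bounds. They do not determine the exact exponent for any individual $d\ge2$, which remains open.

| Dimension | Previous lower | Our lower | Our upper | Previous upper (i.i.d.) |
|---|---|---|---|---|
| $2$ | $2/3$ | $13/19\approx0.684$ | $23/33\approx0.697$ | $7/10$ |
| $3$ | $2/3$ | $5/7\approx0.714$ | $23/31\approx0.742$ | $3/4$ |
| $d$ | $2/3$ | $3/4-O(2^{-d/2})$ | $3/4-\Omega(1/d!)$ | $3/4$ |

*Table 1: Exponents of $T$ in the minimax regret.*

A lower bound must overcome a shortage of probability mass. A narrow bump of height $\delta$ in a CDF requires mass $\delta$ nearby, and a distribution has only $1/\delta$ such portions. Our instances first gather the mass at a secret location, by a rearrangement that is invisible at every optimal action of the base instance, and only then build the bump.

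### 1.1 Additional Related Work

Running a bandit algorithm [ACFS02] on a uniform grid gives regret $\tilde O(T^{(d+1)/(d+2)})$. Lower bounds in which the informative actions are expensive appear in work on gains from trade, with exponents $3/4$ [CCCFL23] and $5/7$ [BCCF24]. There the learner cannot observe its own reward. Here it can.

We use several existing techniques. Splitting orthants into dyadic boxes, and resolving only the heavy ones, is the approach of [CLM26a]. Placing queries at quantiles of an exponential-weights distribution comes from the one-dimensional algorithm of [OGKG23]. The projection in Section 3.3 is the hyperbolic-cross construction of [Smo63], and the sampling argument in Section 5.2 is in the style of [Cla95].

### 1.2 Organization

Section 2 sets up the model, and Section 3 proves the lower bounds. Section 4 reduces regret minimization to bounding an orthant indicator from above using a few cheap queries. Section 5 constructs these bounds and derives the regret guarantees.

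## 2 Model and Preliminaries

The learner knows $T$ and a function $g:[0,1]^d\to[0,1]$ that is $1$-Lipschitz in the $\ell_\infty$ norm. Write $H_x(v)=\mathbf 1[v\le x]$, with the inequality taken coordinatewise. In round $t$ the learner picks $x_t\in[0,1]^d$, observes $H_{x_t}(v_t)$, and earns $g(x_t)H_{x_t}(v_t)$. The points $v_t\in[0,1]^d$ are either i.i.d. or an arbitrary sequence fixed in advance.

**Definition 1 (Regret).** The regret of the learner is
$$\sup_{x}\ \mathbb E\sum_{t=1}^T\big(g(x)H_x(v_t)-g(x_t)H_{x_t}(v_t)\big).$$

Throughout, $d$ is fixed. Constants may depend on $d$, and $\tilde O,\tilde\Omega,\tilde\Theta$ also hide logarithms raised to powers depending on $d$. A lower bound in one dimension holds in all higher dimensions, by appending coordinates on which $v_t$ is zero and $g$ does not depend.

**Example (Bilateral trade).** Let $v_1$ be a seller's cost and $1-v_2$ a buyer's value. A broker offers the prices $x_1$ and $1-x_2$, and trade occurs exactly when $v\le x$. Profit corresponds to $g(x)=\max(0,1-x_1-x_2)$.

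## 3 Lower Bounds

**Theorem 1 (The Plane).** Let $d=2$. For every sufficiently large $T$ there is a $g$ for which every algorithm has regret $\Omega(T^{13/19})$ on some i.i.d. instance.

**Theorem 2 (Higher Dimensions).** Let $d\ge3$ and $m=\lfloor(d-1)/2\rfloor$. For every sufficiently large $T$ there is a $g$ for which every algorithm has regret
$$\tilde\Omega\Big(T^{(3\cdot2^m-1)/(4\cdot2^m-1)}\Big)$$
on some i.i.d. instance.

### 3.1 Hidden Bumps

Both proofs use the following lemma. The function $\Delta$ plays the role of the cost of an action. Condition (iii) says that an action reveals information only in proportion to its cost.

**Lemma 1.** Let $C\ge2$, $\kappa=1/(32C^3)$, $0<\delta\le\kappa$ and $W\ge1$. Let $F_0$ be a CDF that is $C$-Lipschitz and at least $1/C$ on $[0,1]^d$. Let $\Delta:[0,1]^d\to[0,1/2]$ be $1$-Lipschitz. Suppose the functions $\varphi_h$, with $h$ a random index, satisfy:

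- (i) $F_0+\varphi_h$ is a CDF on $[0,1]^d$, and lies in $[1/C,1-1/C]$ wherever $\varphi_h\ne0$;
- (ii) some point $x^h$ has $\Delta(x^h)=0$ and $\varphi_h(x^h)\ge\delta$;
- (iii) $\mathbb E_h\,\varphi_h(x)^2\le\delta^2(\delta+\Delta(x))/W$ for every $x$.

Set $g=\kappa(1-\Delta)/F_0$. If $T\le\kappa W/\delta^3$, then every algorithm has regret at least $\kappa\delta T/4$ under $F_0$ or under some $F_0+\varphi_h$.

*Proof.* The function $g$ takes values in $[0,1]$ and has Lipschitz constant at most $\kappa(C+C^3)\le1$. The regret under $F_0$ is $\kappa\,\mathbb E_0\sum_t\Delta(x_t)$, so we may assume $\mathbb E_0\sum_t\Delta(x_t)\le\delta T$. By (iii), some $h$ then satisfies
$$\mathbb E_0\sum_t\varphi_h(x_t)^2\le2\delta^3T/W.\tag{1}$$
For Bernoulli laws, $\mathrm{KL}(a\|b)\le(a-b)^2/(b(1-b))$. By (i), (1) and the chain rule, the divergence between the transcripts under $F_0$ and $F_0+\varphi_h$ is at most $4C\kappa\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

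Call round $t$ a *hit* if $\varphi_h(x_t)\ge\delta/(2C)$. By (1), the expected fraction of hits under $F_0$ is at most $8C^2\delta/W\le1/4$. Under $F_0+\varphi_h$ it is therefore at most $1/2$.

The mean reward under $F_0+\varphi_h$ is $\kappa(1-\Delta)(1+\varphi_h/F_0)$. It is at least $\kappa(1+\delta)$ at $x^h$, and at most $\kappa(1+\delta/2)$ in a round that is not a hit. The regret is thus at least $\kappa\delta T/4$. ∎

### 3.2 The Plane

Write points as $(x,y)$. For a large even integer $K$, set
$$\ell=K^{-2},\qquad w=K^{-3},\qquad\eta=K^{-4},\qquad\text{so that }\ell\eta=w^2.$$
The cheap actions will be those near the lines $x+y\in w\mathbb Z$. We use three continuous piecewise linear functions.

- The *sawtooth* $\sigma$ is odd and $w$-periodic. It equals $t/\eta$ on $[-\eta,\eta]$ and falls linearly from $1$ to $-1$ on $[\eta,w-\eta]$. Its negative slope is at least $-4/w$.
- The *envelope* $E$ rises linearly from $0$ to $1$ on $[-w,w]$, falls linearly to $0$ on $[w,w+\ell]$, and vanishes elsewhere.
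- The *tent* is $\Lambda(t)=\max(0,1-|t|)$.

Define
$$\Phi(s,t)=E(s)E(t)\big(\sigma(s)+\sigma(t)\big)+\tfrac18\Lambda(s/w)\Lambda(t/\eta).$$
The first summand vanishes whenever $s+t\in w\mathbb Z$. The second is the bump. On its own the bump would need negative density of order $K/w^2$. The next lemma shows that the first summand supplies this mass, saving a factor of $K$.

**Lemma 2.** Almost everywhere, $\partial_s\partial_t\Phi\ge-5/w^2$.

*Proof.* The mixed derivative is
$$E'(s)E'(t)\big(\sigma(s)+\sigma(t)\big)+E(s)\sigma'(s)E'(t)+E'(s)E(t)\sigma'(t)+\frac{\Lambda'(s/w)\Lambda'(t/\eta)}{8w\eta}.$$
Since $|E'|\le1/(2w)$, the first term is at least $-1/(2w^2)$. A negative product of a slope of $E$ and a slope of $\sigma$ has size at most
$$\max\Big(\frac1{2w}\cdot\frac4w,\ \frac1\ell\cdot\frac1\eta\Big)=\frac2{w^2}.$$
So the second and third terms are each at least $-2/w^2$.

The fourth term vanishes outside the rectangle $|s|<w$, $|t|<\eta$. Inside it, $E'(s)=1/(2w)$, $E(t)\ge1/4$ and $\sigma'(t)=1/\eta$. There the third term is at least $1/(8w\eta)$, so the last two terms have a nonnegative sum. ∎

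*Proof of Theorem 1.* We apply Lemma 1 with $C=10$ and
$$F_0(x,y)=e^{x+y-2},\qquad\Delta(x,y)=\tfrac12\operatorname{dist}(x+y,w\mathbb Z),\qquad\delta=w^2/400.$$
Under $F_0$ the coordinates are independent, each with an atom at $0$ and density $e^{t-1}$ on $(0,1]$.

Draw $b$ uniformly from $[1/8,1/4]$. Independently draw $u$ uniformly from the $1/(8w)$ multiples of $w$ in $(3/8,1/2]$. Put $a=u-b$, $h=(a,b)$ and
$$\varphi_h(x,y)=8\delta\,\Phi(x-a,y-b).$$

*Condition (i).* The function $\varphi_h$ is a sum of products of univariate Lipschitz functions supported in $(0,1/2)$. It is therefore the CDF of a signed density of total mass zero. By Lemma 2 this density is at least $-1/10$, while $F_0$ has density at least $e^{-2}>1/10$ on the open square. Hence $F_0+\varphi_h$ is a CDF. On the support of $\varphi_h$ we have $F_0\in[e^{-2},e^{-1}]$ and $|\varphi_h|\le17\delta$, which gives the required range.

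*Condition (ii).* We have $\Delta(a,b)=0$ and $\varphi_h(a,b)=\delta$.

*Condition (iii).* Fix $(x,y)$. For every $b$ and every $r\ge w$,
$$\Pr\big[\,|x-a|\le r\mid b\,\big]\le24r.\tag{2}$$
So the bump is nonzero at $(x,y)$ with probability $O(w\eta)=O(\delta/K)$.

For the other summand, let $t=y-b$, and choose $\xi\equiv x+y\pmod w$ with $|\xi|=2\Delta(x,y)$. Then $x-a\equiv\xi-t\pmod w$, so
$$\sigma(x-a)+\sigma(y-b)=\sigma(t)-\sigma(t-\xi).$$
This does not depend on $u$. The sawtooth is bounded by $1$ and has variation $4$ per period. Hence the square of this difference integrates to at most $8|\xi|$ over one period.

The envelopes vanish unless $|x-a|\le2\ell$ and $|t|\le2\ell$, and the latter range consists of $4K$ periods. By (2), the mean square of the first summand is $O(\ell K|\xi|)=O(\Delta(x,y)/K)$. Thus (iii) holds with $W=\Theta(K)$.

We have $W/\delta^3=\Theta(K^{19})$, so some $K=\Theta(T^{1/19})$ satisfies $T\le\kappa W/\delta^3$. The regret is $\Omega(\delta T)=\Omega(T^{13/19})$. ∎

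**Remark 1.** The hard objective $g=\kappa(1-\Delta)e^{2-x-y}$ is a decreasing function of $x+y$ alone. In bilateral trade it is an increasing Lipschitz function of the spread between the two prices. So the $\tilde O(T^{2/3})$ bound for profit [BDFL26] does not extend to all such functions of the spread.

### 3.3 Higher Dimensions

We may take $d=2m+1$. Let $n_1$ be a large power of two, let $n_{i+1}=n_i^2$, and write $M=n_{m+1}=2^L$. Then
$$n_1\cdots n_{i-1}=n_i/n_1.\tag{3}$$

**The base distribution.** A *latent state* consists of $u\in U=\prod_{i=1}^{m+1}\{0,\dots,n_i-1\}$ and $s\in\{-,0,+\}^m$. Norms, inner products and densities refer to the uniform distribution on latent states. For $i\le m$, define an integer interval, possibly empty:
$$[\alpha_i,\beta_i]=[0,u_i-1],\quad[u_i,u_i],\quad[u_i+1,n_i-1]\qquad\text{for }s_i=-,\,0,\,+\text{ respectively.}$$
Whatever $u_i$ is, these three intervals partition $\{0,\dots,n_i-1\}$.

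Let $J_n(0)=0$. For $l\ge1$, let $J_n(l)$ be uniform on $\big[\frac{l+1/3}{2n},\frac{l+2/3}{2n}\big]$. A latent state generates a point $v$ by independent draws. The $i$th pair of coordinates is $\big(J_{n_i}(\alpha_i),J_{n_i}(n_i-1-\beta_i)\big)$, and the last coordinate is $J_M(u_{m+1})$.

Under $F_0$, the point $v$ is the origin with probability $1/4$, is uniform on the cube with probability $1/4$, and otherwise is generated by a uniform latent state. Each marginal has density at most $6$ on $(0,1]$. So $F_0$ is $6d$-Lipschitz and at least $1/4$.

For $0\le k<n_i$, call $\big(\frac{k+1}{2n_i},\frac{n_i-k}{2n_i}\big)$ the $k$th *anchor* of pair $i$. Say that pair $i$ of a query is *near* an anchor if their $\ell_\infty$ distance is less than $1/(6n_i)$. Near anchor $k$, a generated point passes both comparisons in pair $i$ exactly when $k\in[\alpha_i,\beta_i]$. Let $\Delta(x)$ be half the largest distance of a pair of $x$ from its set of anchors.

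**A projection.** On each factor of $U$, let $P_k$ average over the $2^k$ dyadic intervals of depth $k$. Put $D_0=P_0$ and $D_k=P_k-P_{k-1}$, and define
$$\Pi=\sum_{k_1+\dots+k_{m+1}\le L}D_{k_1}\otimes\dots\otimes D_{k_{m+1}}.$$
This is an orthogonal projection. It commutes with averaging over any coordinate, and with the shifts $u\mapsto u\oplus h$, where $\oplus$ is bitwise exclusive or.

**Lemma 3.** For every $f$, we have $\|\Pi f\|_1\le\tilde O(1)\|f\|_1$ and $\|\Pi f\|_\infty\le\tilde O(M)\|f\|_1$. If $\tau=\bigotimes_i\tau_i$, where each $\tau_i$ takes values in $[0,1]$ and has total variation at most $2$, then $\|\tau-\Pi\tau\|_2^2=\tilde O(1/M)$.

*Proof.* The operator $\Pi$ is a signed sum of $\tilde O(1)$ averaging operators over boxes of measure at least $1/M$. This gives the first two bounds.

For $k\ge1$, the quantity $\|D_k\tau_i\|_2^2$ is at most $2^{1-k}$ times the sum of the squared oscillations of $\tau_i$ over the intervals of depth $k-1$. Hence $\|D_k\tau_i\|_2^2\le4\cdot2^{-k}$ for all $k\ge0$. Each of the $\tilde O(1)$ orthogonal components omitted by $\Pi$ therefore has squared norm at most $4^{m+1}/M$. ∎

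**The perturbation.** Draw $h\in U$ uniformly, and let $h^-=2\lfloor h_{m+1}/2\rfloor$. Start from the bump
$$e_{m+1}=M\big(\mathbf 1[u_{m+1}=h^-]-\mathbf 1[u_{m+1}=h^-+1]\big),\qquad\rho_{m+1}=|e_{m+1}|.$$
For $i=m,\dots,1$, define
$$f_i=\big(n_i\mathbf 1[u_i=h_i]-1\big)\rho_{i+1},\qquad e_i=f_i-\Pi f_i,\qquad\rho_i=\rho_{i+1}+|\Pi f_i|.$$
Informally, step $i$ supplies the mass that step $i+1$ removes. The following facts hold by induction and Lemma 3.

- The functions $f_i,e_i,\rho_i$ involve only coordinates $i,\dots,m+1$ of $u$ and $h$.
- The functions $f_i$ and $\rho_i$ depend only on $u\oplus h$.
- We have $\|f_i\|_1,\|\rho_i\|_1=\tilde O(1)$ and $\|\rho_i\|_\infty=\tilde\Theta(M)$.
- Each $e_i$ averages to zero over $u_i$.

Each $e_i$ also averages to zero over $u_{m+1}$, because by (3) the projection $\Pi$ fixes every function of $u_1,\dots,u_m$. Finally, put
$$\chi_i=\prod_{l<i}3n_l\,\mathbf 1[u_l=h_l,\ s_l=0],\qquad\psi_h=\sum_{i=1}^{m+1}3^{m+1-i}\chi_ie_i.$$

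**Lemma 4.** We have $\psi_h\ge-3^m\rho_1$.

*Proof.* For $i\le m$ we have $e_i\ge n_i\mathbf 1[u_i=h_i]\rho_{i+1}-\rho_i$, and so $\chi_ie_i\ge\frac13\chi_{i+1}\rho_{i+1}-\chi_i\rho_i$. Also $\chi_{m+1}e_{m+1}\ge-\chi_{m+1}\rho_{m+1}$. The weighted sum telescopes. ∎

*Proof of Theorem 2.* Let $\delta=1/(2\cdot3^m\|\rho_1\|_\infty)=\tilde\Theta(1/M)$. The function $\psi_h$ has mean zero, so by Lemma 4, $1+2\delta\psi_h$ is a probability density. Drawing the latent state from this density turns $F_0$ into a CDF $F_0+\varphi_h$.

Fix a query $x$. Given the latent state, the probability of $v\le x$ factors as $\tau_{m+1}(u_{m+1})\prod_{l\le m}\tau_l(u_l,s_l)$. Each $\tau_l(\cdot,s_l)$ is a product of two monotone functions with values in $[0,1]$, so it has variation at most $2$. The same holds for its average $\bar\tau_l$ over $s_l$, and for the monotone function $\bar\tau_{m+1}=\tau_{m+1}$. We have
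$$\varphi_h(x)=\delta\sum_{j=1}^{m+1}3^{m+1-j}\,Y_j\prod_{l<j}\tau_l(h_l,0),\qquad Y_j=\Big\langle e_j,\bigotimes_{l\ge j}\bar\tau_l\Big\rangle.\tag{4}$$

We claim that $\mathbb E_hY_j^2=\tilde O(1/M)$. For $j=m+1$ this follows from $Y_j=\tau_{m+1}(h^-)-\tau_{m+1}(h^-+1)$ and monotonicity. For $j\le m$, write $Y_j=\langle f_j,\tau-\Pi\tau\rangle$ with $\tau=\bigotimes_{l\ge j}\bar\tau_l$. As a function of $h$, this is a convolution on the group $(U,\oplus)$. Young's inequality bounds its mean square by $\|f_j\|_1^2\|\tau-\Pi\tau\|_2^2$, and Lemma 3 gives the claim.

*Condition (iii).* Let $i$ be the first pair of $x$ that is not near an anchor, with $i=m+1$ if there is none. For $l<i$, let pair $l$ be near anchor $k_l$. Then $\bar\tau_l\equiv1/3$, so $Y_l=0$. Also $\tau_l(h_l,0)=\mathbf 1[h_l=k_l]$. The variables $Y_j$ with $j\ge i$ are independent of $h_1,\dots,h_{i-1}$. By (3) and (4),
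$$\mathbb E_h\varphi_h(x)^2=\tilde O\Big(\delta^2\cdot\frac{n_1}{n_i}\cdot\frac1M\Big).$$
If $i\le m$ then $1/n_i\le12\Delta(x)$, and otherwise $1/n_i=\tilde O(\delta)$. So (iii) holds with $W=\tilde\Theta(M/n_1)$.

*Condition (ii).* Place pair $l$ at anchor $h_l$ for every $l\le m$, and set the last coordinate to $(h^-+1)/(2M)$. Then $\Delta=0$. Only the last term of (4) survives, and it equals $\delta$.

*Condition (i).* If $x_d\ge1/2$ then $\tau_{m+1}\equiv1$, so $\varphi_h(x)=0$. Otherwise the two unperturbed components of the mixture force $F_0+\varphi_h\in[1/4,7/8]$.

Apply Lemma 1 with $C=6d$. Since $M=n_1^{2^m}$, we have $W/\delta^3=\tilde\Theta(n_1^{4\cdot2^m-1})$. Choose $n_1=\tilde\Theta(T^{1/(4\cdot2^m-1)})$ so that $T\le\kappa W/\delta^3$. The regret is $\Omega(\delta T)=\tilde\Omega(T/n_1^{2^m})$, as claimed. ∎

## 4 From Orthant Majorants to Regret

Fix $\delta=1/N$, and restrict the learner to the grid $X=\{0,\delta,\dots,1\}^d$. Rounding the benchmark up to $X$ loses at most $\delta$ per round. Rounding $v_t$ up to $X$ changes no observation, so we assume $v_t\in X$. From here on, intervals are sets of grid values. Let $q$ be a distribution on $X$ with full support.

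**Definition 2 ($\eta$-Partition).** For $\eta\ge\delta$, an *$\eta$-partition* divides each axis into $O(1/\eta)$ intervals. Each interval is either a single value, or has both length and marginal $q$-mass at most $\eta$. Products of these intervals are *cells*.

To build one, cut each axis at the multiples of $\eta$, and isolate each value at which the marginal CDF reaches or crosses a new multiple of $\eta$. For $\eta=\delta$ we use the partition into single points.

Draw $p\sim q$, and independently draw a *seed* containing all other randomness, including separate coins for each possible $p$. A random point below is a function of $p$ and the seed, and may be defined only on some event. A random function $f'$ *majorizes* a random function $f$ if $f'\ge f$ always and $\mathbb E[f'(v)-f(v)]=\tilde O(\delta)$ for every fixed $v$. Hidden constants never depend on $q$.

**Definition 3 (Plan).** A *plan of cost $V\ge1$* for $q$ is a random function $U_p$ that majorizes $H_p$ and has the following form. On an event of probability $\tilde O(\delta)$ the plan *gives up* and sets $U_p\equiv1$. Otherwise
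$$U_p=\sum_{l=1}^k\varepsilon_l(p)H_{x_l(p)},\qquad k=\tilde O(1),\quad\varepsilon_l(p)\in\{-1,0,1\}.$$
Each query $x_l$ is defined when $\varepsilon_l\neq0$, and has a nonrandom $\eta_l$-partition such that:

- (a) $\Pr[x_l\in Q]\le\tilde O(1)\,q(Q)$ for every cell $Q$;
- (b) for every seed, $x_l$ takes $\tilde O(V\delta/\eta_l)$ values as $p$ varies.

Condition (a) makes a query cost about $\eta_l$. Condition (b) allows more queries when they are cheaper.

**Theorem 3.** If every $q$ has a plan of cost $V$, then some algorithm has regret $\tilde O(\delta T+V/\delta)$ on every sequence.

We first turn a plan into a sampling distribution. Where $x_l$ is undefined or the plan gives up, set $\varepsilon_l(p)=0$ and $x_l(p)=p$. Condition (a) still holds, with some factor $\Gamma=\tilde O(1)$.

Let $\pi_l$ be the law of $x_l$ given the seed. Let $\nu_l$ give each cell $Q$ the unconditional mass $\Pr[x_l\in Q]$, spread within $Q$ in proportion to $q$. Define
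$$\gamma_l=\frac{\delta}{k\Gamma\eta_l},\qquad\pi=q+\sum_l\gamma_l(\pi_l-\nu_l),\qquad S(p)=\sum_{l:\,\varepsilon_l(p)\ne0}\frac1{\pi(x_l(p))}.$$
Since $\nu_l\le\Gamma q$, the measure $\pi$ is a probability distribution and $\pi\ge\gamma_l\pi_l$. By (b), there is a number $V'=\tilde O(V)$, with $V'\geq 1$, such that $\sum_pq(p)S(p)\le V'$ for every $q$ and every seed.

> **Algorithm 1.** Start with $q$ uniform, and let $\theta=\delta/V'$. In each round:
>
> 1. Draw the seed of a plan for $q$. Additionally give up on every $p$ with $S(p)>V'/\delta$.
> 2. Play $x\sim\pi$ and observe $y=H_x(v)$.
> 3. Set $\hat r(p)=g(p)$ if we gave up on $p$. Otherwise set $\hat r(p)=\dfrac{g(p)\,y}{\pi(x)}\sum_l\varepsilon_l(p)\mathbf 1[x_l(p)=x]$.
> 4. Multiply each $q(p)$ by $e^{\theta\hat r(p)}$ and normalize.

*Proof of Theorem 3.* Condition on the past, and let $r(x)=g(x)H_x(v)$ be the current reward function.

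We first compare $\pi$ with $q$. Within a cell of an $\eta_l$-partition, $g$ varies by at most $\eta_l$. The map $x\mapsto H_x(v)$ is constant on the cell unless one of its non-singleton sides contains the corresponding coordinate of $v$. Such cells have total $q$-mass at most $d\eta_l$. The measures $\mathbb E\pi_l$ and $\nu_l$ agree on cells, so their means of $r$ differ by at most $(1+\Gamma d)\eta_l$. Therefore
$$\mathbb E\,r(x)\ge\langle q,r\rangle-O(\delta).\tag{5}$$

By Markov's inequality, step 1 gives up on additional $q$-mass at most $\delta$. So $U_p$ still majorizes $H_p$. Given the seed, $\hat r(p)$ has mean $g(p)U_p(v)$ and second moment at most $1+kS(p)$. Hence
$$\mathbb E\,\hat r(p)\ge r(p),\qquad\mathbb E\langle q,\hat r\rangle\le\langle q,r\rangle+\tilde O(\delta),\qquad\mathbb E\langle q,\hat r^2\rangle=\tilde O(V').\tag{6}$$

Step 1 also ensures $\theta|\hat r|\le1$. The usual exponential-weights potential argument, using $e^z\le1+z+z^2$ for $|z|\le1$, then gives for every $p\in X$
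$$\sum_t\hat r_t(p)-\sum_t\langle q_t,\hat r_t\rangle\le\frac{\ln|X|}{\theta}+\theta\sum_t\langle q_t,\hat r_t^2\rangle.$$
Take expectations and apply (5) and (6). ∎

## 5 Constructing Plans

Both constructions limit the number of queries by discarding detail that is rarely needed. A *root* is a box in a set $J$ of coordinates. Its *dyadic boxes* are the products of intervals obtained by repeatedly bisecting its sides.

**Lemma 5 (Pruning).** Fix roots $R_1,\dots,R_n$ and sets $Z_1,\dots,Z_n\subseteq X$, with each $v$ lying in $\tilde O(1)$ of the sets. Consider a random function $\varepsilon\mathbf 1_B(v_J)f(v)$. Here $\varepsilon=\pm1$, $B$ is a box in $R_i$ for a random index $i$, and $f$ is $\{0,1\}$-valued with $\mathbf 1_{R_i}f$ vanishing outside $Z_i$.

This function is majorized by $\varepsilon f(v)\sum_D\mathbf 1_D(v_J)$, a sum over $\tilde O(1)$ dyadic boxes $D$ of $R_i$. The pairs $(i,D)$ come from a nonrandom family of size $\tilde O(n+1/\delta)$.

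*Proof.* Split $B$ into $\tilde O(1)$ disjoint dyadic boxes, called pieces. Let $\omega(i,D)$ be the expected number of pieces that have index $i$ and lie in $D$. Call $(i,D)$ *heavy* if $\omega(i,D)>\delta$, and *light* otherwise. A piece lies in $\tilde O(1)$ dyadic boxes of its root, so there are $\tilde O(1/\delta)$ heavy pairs.

Keep the heavy pieces. If $\varepsilon=-1$, delete the light pieces. If $\varepsilon=1$, replace each light piece by a maximal light box containing it. A maximal light box is a root or a half of a heavy box, which bounds the size of the family.

These changes only increase the function. The expected increase at $v$ is at most the sum of $\omega(i,D)$ over light pairs with $v\in Z_i$ and $v_J\in D$. There are $\tilde O(1)$ such pairs. ∎

For an interval $I=[a,b]$, write $I^\circ=(a,b]$. The indicator of a box inside $\prod_iI_i^\circ$ is a signed sum of at most $2^d$ orthant indicators whose corners lie in $\prod_iI_i$.

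### 5.1 Arbitrary Dimension

Let $a_0=1$ and $a_j=ja_{j-1}+1$, so that $a_d\le e\,d!$.

**Theorem 4.** For every $d$ and $g$, some algorithm has regret $\tilde O\big(T^{\frac34-\frac1{8a_d-4}}\big)$ on every sequence.

Put $c=2/a_d$. Let $\eta_j=\delta^{ca_j}$ for $0\le j<d$, and let $\eta_d=\delta$. For $j<d$ we have $a_d\ge2^{d-j}a_j\ge2(d-j)a_j$, and so
$$\eta_j^{-(d-j)}\le1/\delta.\tag{7}$$
Take $\eta_j$-partitions for $j=0,\dots,d$, each refining the previous one. Let $I_i^j(p)$ be the level-$j$ interval on axis $i$ that contains $p_i$.

For $A\subseteq[d]$ with $|A|=j$, the *$A$-group* of $p$ is the box with sides $I_i^{j-1}(p)$ for $i\in A$ and $I_i^j(p)$ for $i\notin A$. For each $A$ and each $A$-group, the seed contains a representative drawn from $q$ conditioned on that group. Let $p^A$ be the representative of the $A$-group of $p$. Its unconditional law is $q$.

An *$A$-term at $z$* is a function
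$$\mathbf 1_B(v_{A^c})\prod_{i\in A}\mathbf 1[v_i\le z_i],\qquad B\text{ a box in }\prod_{i\notin A}I_i^{|A|}(p)^\circ.$$

**Lemma 6.** $H_p$ is a signed sum of $O(1)$ functions, each of which is an $A$-term at $p^A$. The list of sets $A$ is nonrandom.

*Proof.* We prove this, by induction on $|A|$, for every $A$-term at a point $z$ with $z_i\in I_i^{|A|}(p)$ for all $i\in A$. The lemma is the case $A=[d]$, $z=p$. The case $A=\emptyset$ is immediate.

For $i\in A$, both $z_i$ and $p_i^A$ lie in $I_i^{|A|-1}(p)$. Hence
$$\mathbf 1[v_i\le z_i]=\mathbf 1[v_i\le p_i^A]\pm\mathbf 1_{B_i}(v_i)$$
for a possibly empty interval $B_i\subseteq I_i^{|A|-1}(p)^\circ$. Expand the product over $i\in A$. We obtain one $A$-term at $p^A$ and, up to sign, one $A'$-term at $p^A$ for each $A'\subsetneq A$. The partitions are nested, so the induction hypothesis applies to the latter. ∎

*Proof of Theorem 4.* We build a plan of cost $V=\delta^{c-2}$ from the terms in Lemma 6.

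The term with $A=[d]$ is the single query $p^{[d]}$. It has law $q$, and it takes $O(\eta_{d-1}^{-d})=O(\delta^{-c(a_d-1)})=O(V)$ values for each seed. So it satisfies (a) and (b) for the partition into single points.

For a term with $|A|=j<d$, apply Lemma 5 with $J=A^c$. The roots are the boxes $\prod_{i\in J}(I_i^j)^\circ$, and each set $Z$ consists of the points whose $J$-coordinates lie in the corresponding root. These sets are disjoint. By (7), the resulting family has $\tilde O(1/\delta)$ boxes.

Expand each box into orthants. Every resulting query agrees with $p^A$ on $A$ and lies in the level-$j$ cell of $p^A$, so (a) holds. Given the seed, a query is determined by a box, one of its corners, and the level-$(j-1)$ intervals of $p$ on $A$. The number of values is therefore
$$\tilde O\big(\delta^{-1}\delta^{-c(a_j-1)}\big)=\tilde O(V\delta/\eta_j),$$
which is (b).

Theorem 3 gives regret $\tilde O(\delta T+\delta^{c-3})$. Take $\delta=\Theta(T^{-1/(4-c)})$, and note that $\frac{3-c}{4-c}=\frac34-\frac1{8a_d-4}$. ∎

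### 5.2 The Plane

**Theorem 5.** For $d=2$ and every $g$, some algorithm has regret $\tilde O(T^{23/33})$ on every sequence.

Fix an $\eta$-partition with $\eta=\delta^{7/10}$. We call its intervals columns and rows, and write $\bar z$ for the lower left corner of the cell containing $z$. A random point is *typical* if its law is at most $\tilde O(1)\,q$.

The first lemma lets us move between a typical point and the corner of its cell. Used with one representative per cell and $\eta=\delta^{2/3}$, it recovers the exponent $7/10$ of [CLM26b]. The improvement comes from the second lemma, which infers most cells from three others.

**Lemma 7 (Alignment).** Let $z$ be typical and $\varepsilon=\pm1$. Outside an event of probability $O(\delta)$, the function $\varepsilon(H_z-H_{\bar z})$ is majorized by a signed sum of $\tilde O(1)$ orthant indicators. Each of their queries satisfies (a) for the $\eta$-partition and takes $\tilde O(1/\delta)$ values for each seed.

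*Proof.* We have
$$H_z-H_{\bar z}=\mathbf 1[\bar z_1<v_1\le z_1]\,\mathbf 1[v_2\le z_2]+\mathbf 1[v_1\le\bar z_1]\,\mathbf 1[\bar z_2<v_2\le z_2].$$
By symmetry it suffices to treat $\varepsilon\mathbf 1_B(v_1)\mathbf 1[v_2\le t]$, where $B\subseteq I^\circ$ for the column $I$ of $z$, and $t$ lies in the row of $z$.

*Quantiles.* Let $\mu_I$ be the probability of column $I$. Using extra randomness, write $t=Q_I(\omega)$, where $Q_I$ is nondecreasing and, on the event that the column is $I$, the variable $\omega$ has Lebesgue measure on $(0,\mu_I)$ as its law. Discard the event that $\omega$ is within $\delta^2$ of an endpoint. Its probability is $O(\delta^2/\eta)=O(\delta)$.

Cover the rest of $(0,\mu_I)$ by $O(\log(1/\delta))$ disjoint intervals, namely $[2^{-k-1}\mu_I,2^{-k}\mu_I)$ for $k\ge1$ and their mirror images. Bisect each repeatedly until the lengths are at most $\delta$. Over all columns, the resulting trees have $\tilde O(1/\delta)$ nodes. For each node $G$, add to the seed fresh points $G^-$ and $G^+$, uniform in the intervals of length $|G|$ immediately to the left and right of $G$. Both lie in $[0,\mu_I]$.

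*Telescoping.* Let $G_0\supset\dots\supset G_K$ be the nodes containing $\omega$. For fixed $v$ and $I$, let $h(u)=\mathbf 1[v_2\le Q_I(u)]$. This function is nondecreasing and has at most one jump.

Replacing $h(\omega)$ by $h(G_K^\varepsilon)$ can only increase $\varepsilon\mathbf 1_Bh$. It changes the value only if $v_1\in I$ and $\omega$ is within $2\delta$ of the jump, which has probability at most $4\delta$. Next write
$$h(G_K^\varepsilon)=h(G_0^\varepsilon)+\sum_{k=1}^K\big(h(G_k^\varepsilon)-h(G_{k-1}^\varepsilon)\big).$$
As a function of $v_2$, each difference is an indicator up to sign. It vanishes unless the jump is within $3|G_k|$ of $G_k$.

*Pruning.* Apply Lemma 5 to the product of $\varepsilon\mathbf 1_B$ with each summand. The indices are the pairs $(I,G_k)$, and the root is $I^\circ$. The set $Z$ consists of those $v$ with $v_1\in I$ for which, if $k\ge1$, the jump is within $3|G_k|$ of $G_k$. Each $v$ lies in $\tilde O(1)$ such sets.

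Every resulting query pairs an endpoint of a retained dyadic interval with $Q_I(G_k^\varepsilon)$ or $Q_I(G_{k-1}^\varepsilon)$. So it takes $\tilde O(1/\delta)$ values for each seed. A node $G$ is selected with probability at most $|G|$, so $G_k^\varepsilon$ has density $\tilde O(1)$ on $(0,\mu_I)$. The law of the query's cell is thus at most $\tilde O(1)$ times the law of the cell of $z$, which gives (a). ∎

Let $m=\lceil\delta^{-1/5}\rceil$. Group the columns into strips of at most $m$. Cut each strip greedily into *blocks* of at most $m$ rows, each having $q$-mass at most $\delta$ unless it is a single row. There are $O((\eta m)^{-2}+1/\delta)=O(1/\delta)$ blocks.

**Lemma 8 (Rectangles).** Outside an event of probability $\delta$, we can assign to $p$ one or three typical *helpers* in its block, such that one of the following holds:

- the single helper lies in the cell of $p$;
- the cells of $p$ and its three helpers are the four corners of an axis-parallel rectangle, with $p$ at the upper left.

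For each seed, the helpers take $\tilde O(m^{3/2}/\delta)$ values.

*Proof.* We proceed in stages. Let $q'\le q$ be the law of $p$ on the event that it has no helpers yet. This is a nonrandom measure. For each block of positive $q'$-mass, add to the seed $s=\lceil4m^{3/2}\rceil$ fresh independent samples from $q'$ conditioned on that block.

Insert an unassigned $p$ into its block's list at a uniformly random position. Conditional on $p$ being unassigned and in this block, the extended list is i.i.d., and the position of $p$ is uniform and independent of it.

Using a fixed rule that sees only the extended list, repeatedly remove either two entries in the same cell or four entries whose cells form a rectangle. In each removed group call one entry *served*, choosing the upper left one for a rectangle. The other entries of the group are its helpers.

An $m\times m$ zero-one matrix with no $2\times2$ all-ones submatrix has at most $m^{3/2}+m$ ones [KST54]. So at most $2m^{3/2}$ entries remain, and at least $(s+1)/8$ are served. Hence $p$ is served with probability at least $1/8$, and $O(\log(1/\delta))$ stages suffice.

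The removed groups are disjoint. So the probability that $p$ is served with a helper at a given point $x$ is at most the expected fraction of entries equal to $x$. Removing the conditioning, this is at most $q'(x)$ per stage. The helpers are therefore typical. They all come from the $\tilde O(s/\delta)$ samples in the seed. ∎

*Proof of Theorem 5.* Give up on the exceptional events of Lemmas 7 and 8. If $p$ has one helper $z$, then $H_{\bar p}=H_{\bar z}$. Otherwise let $z,z',z''$ be the helpers at the upper right, lower left and lower right. Then
$$H_{\bar z}+H_{\bar z'}-H_{\bar z''}-H_{\bar p}$$
is the indicator of a rectangle inside the block of $p$. That block has at least two rows, so its $q$-mass is at most $\delta$. A fixed $v$ lies in only one block. Thus $H_{\bar z}+H_{\bar z'}-H_{\bar z''}$ majorizes $H_{\bar p}$.

Now write $H_p=H_{\bar p}+(H_p-H_{\bar p})$, and write $H_{\bar z}=H_z-(H_z-H_{\bar z})$ for each helper. Majorize each of these differences, with its sign, by Lemma 7.

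The result is a plan of cost $V=\delta^{-13/10}$. The helpers are typical and take $\tilde O(m^{3/2}/\delta)=\tilde O(V)$ values, so they satisfy (a) and (b) for the partition into single points. The other queries satisfy (a) for the $\eta$-partition and take $\tilde O(1/\delta)=\tilde O(V\delta/\eta)$ values.

Theorem 3 gives regret $\tilde O(\delta T+\delta^{-23/10})$. Take $\delta=\Theta(T^{-10/33})$. ∎
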